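# Nash Flows over Time with Tolls Need Not Have Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without tolls, a Nash flow over time with one source, one sink and constant inflow can be assembled from phases in which all rates are constant. We show that constant tolls can destroy this structure entirely. For every even $b\ge2$ we construct an acyclic instance with $O(b)$ arcs, integer tolls and inflow below the minimum cut capacity. It has equilibria, and none of them has a single phase. In each of them, one waiting time is eventually a fractal function of Takagi type plus a piecewise affine term. This answers a question of Rosner, Schröder and Vargas Koch.

The construction also shows that the Lipschitz continuity of equilibrium labels, proved by Graf, Ritter and Vargas Koch, gives the best possible approximation exponent. With $N$ affine pieces, a Lipschitz function can be approximated within $O(1/N)$, whereas our instances force an error of $\Omega(N^{-1-\alpha})$ with $\alpha=O(1/\log b)$. For $b>5000$, one inflow rate has infinite variation on every sufficiently late interval. Finally, although the queues approach the set of steady states, the number of changes of the set of active arcs grows at least exponentially with time.

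## 1 Introduction

Nash flows over time describe selfish traffic in a network of Vickrey bottlenecks [Vic69]. Each arc has a transit time and a capacity, and inflow in excess of the capacity waits in a queue. In the tolled model of Rosner, Schröder and Vargas Koch [RSV26], each arc also has a constant price, and particles minimize travel time plus payments. Throughout, there is one source, one sink and a constant inflow rate $u_0$.

The theory without tolls rests on *phases*, that is, time intervals on which the derivatives of labels and cumulative flows are constant. Koch and Skutella [KS11] identified these derivatives as thin flows and used them to extend an equilibrium phase by phase. Cominetti, Correa and Larré [CCL15] proved that there is an equilibrium in which a phase starts at every point in time, and the labels of all equilibria agree [OSV26]. If $u_0$ is at most the capacity $\nu_C$ of a minimum cut, the queues become constant after finite time [CCO22].

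With tolls, particles overtake each other and less is known. An example in [RSV26] has infinitely many phases and never reaches a steady state. Its authors ask whether tolled equilibria at least still consist of phases.

Graf, Ritter and Vargas Koch [GRV26] recovered much of the classical theory by measuring time at the sink. They showed that the labels are Lipschitz continuous and satisfy thin flow equations with time shifts. For $u_0<\nu_C$ they proved that the queues approach the set of steady states, and their *echo gadget* shows that this can take infinitely long. In all of these examples the flow rates are piecewise constant, with a bounded number of jumps per unit of time. One might therefore hope to strengthen Lipschitz continuity to piecewise linearity, and to turn the sink-based thin flows into an extension algorithm.

**Our contributions.** We show that neither is possible. For every even $b\ge2$ we give an acyclic instance with $O(b)$ arcs, rational data, integer tolls and $u_0<\nu_C$. It has an equilibrium, and *every* equilibrium has the following properties.

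- There is no phase at all. Even the equilibrium cost of the earliest particles is a nowhere affine function of their departure time (Theorem 5.1(b)).
- On a unit interval, one waiting time equals a piecewise affine function plus a positive multiple of
$$\sum_{k\ge0}\frac{\|b^k\varphi\|}{(5000\,b)^k},$$
where $\|\cdot\|$ is the distance to the nearest integer. Tails of this series appear on all later unit intervals (Theorem 5.1(a)).
- Approximating this waiting time with $N$ affine pieces causes an error of $\Omega(N^{-1-\alpha})$, where $\alpha=\log5000/\log b$. So no exponent larger than the Lipschitz exponent $1$ holds for all instances. For $b>5000$, an inflow rate has infinite variation on every late interval (Corollary 5.3).
- The set of active arcs changes $\Omega(b^{\varphi/2})$ times up to time $\varphi$ (Theorem 5.1(c)).

The last three properties can already be obtained with tolls in $\{0,1,2\}$.

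**Main challenges and techniques.** The time shifts in the equations of [GRV26] point in both directions. Their echo gadget repeats a signal later with smaller amplitude. Placing the toll on the other of its two parallel arcs gives a *pre-echo*, which announces the signal earlier. We insert into the echo loop a gadget that multiplies the frequency of a zigzag by $b$. A pre-echo then adds up the zigzags of all future rounds. In this way the infinite convergence time found in [GRV26] becomes roughness in the present.

There are two difficulties. First, to obtain $\alpha\to0$, a round may reduce the slope of the zigzag only by a factor independent of $b$. Averaging $b$ parallel switches would lose a factor $b$. We place the switches in series and let them open in reverse order, so that each of them briefly controls a constant fraction of the signal.

Second, tolled equilibria are not unique [RSV26] and depend on the future, so exhibiting one equilibrium proves little. We add a loading mechanism that drives every equilibrium from the empty network into the same known state.

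Several ingredients come from elsewhere. The series above is a variant of Takagi's function [Tak03, AK11]. Iterating a zigzag to create exponentially many pieces is familiar from neural networks [Tel16]. Encoding a signal as the difference of two monotone ones is the dual-rail convention used, for instance, in [CDS14].

**Paper organization.** Section 2 contains the model and the results of [GRV26] that we use. Section 3 introduces tank circuits and states that tolled networks simulate them. Section 4 builds the frequency multiplier, and Section 5 derives the main results. The remaining proofs are in the appendix.

## 2 Model

An instance consists of a directed multigraph $G=(V,E)$ with source $s$ and sink $t$, and an inflow rate $u_0>0$ that starts at time $0$. Each arc has a transit time $\tau_e>0$, a capacity $\nu_e>0$ and a toll $p_e\in\mathbb N_0$. We write $c_e:=\tau_e+p_e$.

A flow over time has in- and outflow rates $f_e^\pm$ that vanish at negative times. Their integrals are $F_e^\pm$, and the queue volume is $z_e(\xi):=F_e^+(\xi)-F_e^-(\xi+\tau_e)$. The flow is *feasible* if it is conserved at all nodes other than $t$, with supply $u_0$ at $s$, and if almost everywhere
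$$f_e^-(\xi+\tau_e)=\begin{cases}\nu_e&\text{if }z_e(\xi)>0,\\ \min\{f_e^+(\xi),\nu_e\}&\text{otherwise.}\end{cases}$$
The exit time from $e$ is $T_e(\xi):=\xi+\tau_e+z_e(\xi)/\nu_e$, and $T_P$ is the composition of these functions along a path $P$. Let $\tilde c_v(\xi)$ be the minimum of $T_P(\xi)+\sum_{e\in P}p_e$ over all $v$-$t$-paths $P$. An arc $e=uv$ is *active* at time $\xi$ if $\tilde c_u(\xi)=p_e+\tilde c_v(T_e(\xi))$. A feasible flow is a *(tolled dynamic) equilibrium* if, at almost all times, flow enters only active arcs.

Following [GRV26], we define for a *sink time* $\varphi$, a node $v$ and an arc $e=uv$
$$r_v(\varphi):=\sup\{\xi:\tilde c_v(\xi)\le\varphi\},\qquad d_v(\varphi):=\varphi-r_v(\varphi),$$
$$x_e(\varphi):=F_e^+(r_u(\varphi)),\qquad q_e(\varphi):=z_e(r_u(\varphi))/\nu_e .$$
The arc is active at sink time $\varphi$ if it is active at time $r_u(\varphi)$. Put $\varphi_0:=\tilde c_s(0)$.

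All intervals below have positive length. A *phase* is an interval in $[\varphi_0,\infty)$ on which all $x_e$ and all $r_v$ are affine. This is the notion of [KS11] in sink time. It asks for more than constant sets of active and queued arcs.

**Lemma 2.1** ([GRV26, Section 3 and Appendix A]). *Every equilibrium has the following properties.*

1. *Each $r_v$ is the inverse of $\tilde c_v$. It is Lipschitz continuous, and $r_v'$ is positive and bounded away from $0$. Each $x_e$ is Lipschitz continuous, and $r_t(\varphi)=\varphi$.*
2. *For $e=uv$ we have $q_e(\varphi)=[d_u(\varphi)-d_v(\varphi-p_e)-c_e]^+$. The arc is active at sink time $\varphi$ if and only if the term in brackets is non-negative.*
3. *For $v\ne t$,*
$$\sum_{e\in\delta^+(v)}x_e(\varphi)=u_0r_s(\varphi)\mathbf 1_{v=s,\ \varphi\ge\varphi_0}+\sum_{e\in\delta^-(v)}x_e(\varphi+p_e).$$
4. *For $e=uv$ and almost all $\varphi$ we have $0\le x_e'(\varphi)\le\nu_er_v'(\varphi-p_e)$. The first inequality is tight if $e$ is inactive, and the second is tight if $q_e(\varphi)>0$.*

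It is convenient to allow negative integer tolls in acyclic graphs. Choose integers $\pi_v$ with $\pi_t=0$ such that $p_e+\pi_u-\pi_v\ge0$ for all $e=uv$. Using these numbers as tolls raises the toll of every $v$-$t$-path by $\pi_v$. The equilibria stay the same, and $r_v$, $x_e$ and $q_e$ for $e\in\delta^+(v)$ are translated in time by $\pi_v$. Hence Lemma 2.1 also holds with negative tolls, and every acyclic example with negative tolls gives one with tolls in $\mathbb N_0$.

The next lemma ensures that statements about all equilibria are not vacuous. Its proof (Appendix A) adapts an argument of [CCL15].

**Lemma 2.2.** *Every acyclic instance in which all nodes can reach $t$ has an equilibrium.*

## 3 Tank Circuits

We think of $d_v$ as the water level in a tank. An arc that always has a queue lets its tail read the level of its head without changing that level. An arc that never has a queue acts as a one-way valve.

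**Definition 3.1.** A *circuit* is a finite acyclic multigraph whose nodes are called *tanks* and whose arcs are *pipes* or *valves*.

- A tank $v$ has a width $\sigma_v>0$, a height $H_v>0$ and a drift $\beta_v\ge0$.
- A pipe has a capacity $\nu_e>0$, and a valve has a gap $\gamma_e\ge0$.
- Every pipe and every valve has a lag $\ell_e\in\{0,1,2\}$.

Let $\nu_v^-$ and $\nu_v^+$ be the total capacities of the pipes entering and leaving $v$. We require
$$\nu_v^-\le\sigma_v\quad\text{and}\quad\nu_v^+<\sigma_v.\tag{C}$$

**Definition 3.2.** A *run* consists of levels $h_v$, non-decreasing valve flows $y_e$, and non-decreasing floor and ceiling flows $\underline y_v,\overline y_v$. All these functions are locally Lipschitz and vanish on $(-\infty,0]$. For almost all $\varphi\ge0$ they satisfy the following two conditions.

**(R1)** For every tank $v$,
$$\sigma_vh_v'(\varphi)=\beta_v+\sum_{\text{pipes }e=vu}\nu_eh_u'(\varphi+\ell_e)+\sum_{\text{valves }e=uv}y_e'(\varphi-\ell_e)-\sum_{\text{valves }e=vu}y_e'(\varphi)+\underline y_v'(\varphi)-\overline y_v'(\varphi).$$

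**(R2)** The *slacks* $h_v(\varphi+\ell_e)+\gamma_e-h_u(\varphi)$ of a valve $e=uv$, $h_v(\varphi)$ of a floor, and $H_v-h_v(\varphi)$ of a ceiling are non-negative. If a slack is positive, the corresponding rate $y_e'(\varphi)$, $\underline y_v'(\varphi)$ or $\overline y_v'(\varphi)$ is zero.

We call the drift and pipe terms in (R1) the *input* of $v$. The next lemma is the standard uniqueness argument for reflection in a convex set [Tan79].

**Lemma 3.3.** *Let $B$ be a set of tanks that no valve enters or leaves, and whose internal valves have lag $0$. On any time interval, conditions (R1) and (R2) for $B$ determine the levels in $B$ from their initial values and their inputs.*

*Proof.* Take two solutions, and mark the second by a tilde. Let $\zeta$ denote slacks. The inputs cancel in the difference of the equations (R1). Summing over all valves, floors and ceilings of $B$, we obtain
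$$\frac12\frac{d}{d\varphi}\sum_{v\in B}\sigma_v(h_v-\tilde h_v)^2=\sum(y'-\tilde y')(\zeta-\tilde\zeta)=-\sum(y'\tilde\zeta+\tilde y'\zeta)\le0.\qquad\square$$

The lemma also applies to two tanks joined by a single valve $uv$ with lag $\ell$, if we use the functions $h_u$ and $h_v(\cdot+\ell)$.

**Theorem 3.4.** *Let $\mathcal C$ be a circuit with rational data, and let $w$ be a tank with $\nu_w^-\le\sigma_w-1$. There are $\varepsilon>0$ and an acyclic instance with rational data, integer tolls $p_e\le0$ and $u_0<\nu_C$, whose number of arcs is linear in the number of tanks, pipes and valves. Its arcs include the valves, an arc $\hat e=wt$ and an arc $e^*$ leaving $s$. For every equilibrium there are a time $T$ and a run of $\mathcal C$ with the following properties.*

*(a) $q_{\hat e}(T+\varphi)=q_{\hat e}(T)+\varepsilon h_w(\varphi)>0$ for all $\varphi\ge0$.*

*(b) For $\varphi\ge0$, a valve is active at sink time $T+\varphi$ if and only if its slack at $\varphi$ is zero.*

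*(c) We have $u_0r_s=x_{e^*}$ on some interval starting at $\varphi_0$. If $h_w$ is non-decreasing, there is $\psi\ge0$ with $x_{e^*}'(\varphi_0+\varphi)=2-\varepsilon h_w'(\psi+\varphi)$ for almost all $\varphi\ge0$.*

*If (c) is not required, the instance can be chosen to consist of the pipes and valves, with tolls $-\ell_e$, and of untolled arcs that leave $s$ or enter $t$.*

The proof is in Appendix B. Floors become arcs from $s$, ceilings become arcs to $t$, and a long arc leads directly from $s$ to $t$. With a large inflow rate, $d_s$ grows until this long arc becomes active. During that time the floors rise faster than any level can rise on its own. At the moment $T$ at which they stop, every tank therefore rests on its floor, whatever happened earlier.

## 4 The Frequency Multiplier

Fix an even $b\ge2$. For $k\ge0$ put
$$\lambda:=\tfrac1{200},\qquad a_k:=\tfrac12(\lambda/b)^k,\qquad I_k:=[2k+2,2k+3].$$
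We call $I_k$ the $k$-th *round*. Our circuit will generate three continuous signals on $[0,\infty)$.

- The zigzag $\Lambda$ equals $2a_k\|b^k\varphi\|$ on $I_k$ and is $0$ outside the rounds.
- The ramp $S$ starts at $0$, has slope $\lambda^k$ on $I_k$, and has slope $0$ outside the rounds.
- The amplitude $a$ equals $\frac12$ on $[0,2]$ and $a_k$ on $I_k$, and is affine between consecutive rounds.

Round $I_k$ consists of $2b^k$ *strokes*, on which $\Lambda$ alternately rises (sign $+$) and falls (sign $-$). The function $W^\pm:=(S\pm\Lambda)/2$ grows by $a_k$, with slope $\lambda^k$, on each stroke of sign $\pm$ in $I_k$. It has slope $0$ elsewhere. We cut every stroke into $b$ equal *pieces*, numbered $1,\dots,b$.

There is one multiplier for each sign, with stages $i=0,\dots,b$. The valve flow $y_i^\pm$ that we want at stage $i$ starts at $0$. On each stroke of sign $\pm$ in $I_k$, it has slope $2\lambda^k$ on piece $i$ and slope $\lambda^k$ on piece $i+1$, as far as these pieces exist. Elsewhere its slope is $0$. Define
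$$\kappa_i^+:=\frac{4[i-1]^+}{b},\qquad\kappa_i^-:=\frac1b\Big\lfloor\frac{b-i}2\Big\rfloor,\qquad G_i^\pm:=-4W^\pm+(\kappa_i^+-\kappa_i^-)W^\mp+\kappa_i^\pm a,$$
$$\zeta_i^\pm:=G_i^\pm+\sum_{l\ge i}y_l^\pm+\sum_{l\ge i,\ l\equiv i\ (2)}y_l^\pm .$$
Up to a factor, $\zeta_i^\pm$ will be the slack of the valve at stage $i$. Let $Y_1$ and $Y_2$ be the sums of $y_i^++y_i^-$ over odd and over even $i$, respectively.

**Lemma 4.1.**

*(a) We have $\zeta_i^\pm\ge0$, with equality wherever $y_i^\pm$ has positive slope. In round $I_k$, the function $\zeta_i^\pm$ equals $\kappa_i^+a_k$ at the start and $\kappa_i^-a_k$ at the end of each stroke of sign $\pm$.*

*(b) We have $Y_1+Y_2=3S$, and $\lambda(Y_1-Y_2)(\varphi)=\Lambda(\varphi+2)$ for $\varphi\ge1$.*

*Proof.* (a) On piece $m$ of a stroke of sign $\pm$ in $I_k$, the slope of $\zeta_i^\pm$ is $\lambda^k$ times
$$\begin{cases}-4&\text{if }m<i,\\ -4+2+2=0&\text{if }m=i,\\ -4+3+1=0&\text{if }m>i\text{ and }m\not\equiv i\pmod 2,\\ -4+3+2=1&\text{if }m>i\text{ and }m\equiv i\pmod 2.\end{cases}$$
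A piece has length $\lambda^{-k}a_k/b$. Suppose that $\zeta_i^\pm$ starts the stroke at $\kappa_i^+a_k$. Then it falls to $0$ on the first $[i-1]^+$ pieces, stays at $0$ on pieces $i$ and $i+1$, and rises to $\kappa_i^-a_k$. On a stroke of the opposite sign, $\zeta_i^\pm$ is affine and changes by $(\kappa_i^+-\kappa_i^-)a_k$.

A round starts with a rising stroke and ends with a falling one. So if $\zeta_i^\pm$ starts $I_k$ at $\kappa_i^\pm a_k$, then (a) holds on $I_k$ and the round ends at the same value. Outside the rounds only $a$ changes, which leads to the value $\kappa_i^\pm a_{k+1}$ at the start of $I_{k+1}$. Since $\zeta_i^\pm=\kappa_i^\pm a_0$ on $[0,2]$, induction proves (a).

(b) On piece $m$ of any stroke in $I_k$, the sum $Y_1+Y_2$ has slope $3\lambda^k$, and $Y_1-Y_2$ has slope $(-1)^{m+1}\lambda^k$. As $b$ is even, these signs alternate throughout $I_k$. Hence $Y_1-Y_2$ equals $\lambda^kb^{-k-1}\|b^{k+1}\varphi\|$ on $I_k$ and vanishes outside the rounds. $\square$

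Pipes only form non-negative combinations of levels. We therefore store the signals in five non-decreasing functions $X_1,\dots,X_5$ with
$$\Lambda=X_1-X_2,\qquad S=X_3,\qquad a=\tfrac12-X_4+X_5.\tag{1}$$
Put $\omega_i:=(\kappa_i^+-\kappa_i^-)/2\in[-\frac14,2]$. Under (1) we have $G_i^\pm=\kappa_i^\pm/2+\sum_j\mu_{ij}^\pm X_j$, where
$$(\mu_{i1}^\pm,\dots,\mu_{i5}^\pm):=\big(\mp(2+\omega_i),\ \pm(2+\omega_i),\ \omega_i-2,\ -\kappa_i^\pm,\ \kappa_i^\pm\big).$$
Let $\mu_{b+1,j}^\pm:=0$ and $\Delta_{ij}^\pm:=\mu_{ij}^\pm-\mu_{i+1,j}^\pm$. For $0\le i\le b$, each coordinate is monotone in $i$ and stays in $[0,4]$ or in $[-4,0]$. Therefore
$$\sum_{i=0}^b|\Delta_{ij}^\pm|\le8\qquad\text{and}\qquad\sigma_i^\pm:=\sum_{l=i}^b\Big(\frac1b+\sum_{j=1}^5|\Delta_{lj}^\pm|\Big)<42.\tag{2}$$
These bounds do not depend on $b$. This is why $\lambda$ can be an absolute constant.

**The circuit $\mathcal C_b$.** Drifts, gaps and lags are $0$ unless stated otherwise. All tanks except the clocks have the same large height $H$, which is fixed in Appendix C.

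- *Registers.* There are tanks $R_1,\dots,R_5$ of width $100$.
- *Stages.* For each sign and each $i=0,\dots,b$ there are tanks $A_i^\pm,B_i^\pm,C_i^\pm$ of width $\sigma_i^\pm$.
  - For $i<b$, each of them has a pipe of capacity $\sigma_{i+1}^\pm$ to the tank with the same letter and sign at stage $i+1$.
  - If $\Delta_{ij}^\pm>0$, then $B_i^\pm$ and $C_i^\pm$ each have a pipe of capacity $\Delta_{ij}^\pm$ to $R_j$. If $\Delta_{ij}^\pm<0$, then $A_i^\pm$ has a pipe of capacity $-\Delta_{ij}^\pm$ to $R_j$.
  - A valve with gap $\kappa_i^\pm/(2\sigma_i^\pm)$ leads from $A_i^\pm$ to $B_i^\pm$ if $i$ is odd, and to $C_i^\pm$ if $i$ is even.
- *Clocks.* There are tanks $Z_1,\dots,Z_5$ of width $1$. Their drifts and heights are defined by $\min\{\beta_{Z_j}\varphi,H_{Z_j}\}=200\chi_j(\varphi)$, where
$$\chi_1=\min\{2\varphi,1\},\qquad\chi_2=\chi_3=\min\{\varphi,1\},$$
$$\chi_4=(a_0-a_1)\min\{\varphi,2\},\qquad\chi_5=(a_0-a_1)\min\{\varphi,1\}.$$
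- *Echo.* There are tanks $U_1,\dots,U_5$ of width $100$.
  - Each $U_j$ has a valve with lag $2$ to $R_j$ and a pipe of capacity $1$ to $Z_j$.
  - For both signs there are pipes $U_1B_0^\pm$ and $U_2C_0^\pm$ of capacity $\sigma_0^\pm$.
  - There is a pipe $U_3R_3$ of capacity $1$, and there are pipes $U_4R_4$ and $U_5R_5$ of capacity $1/b$.
- *Pre-echo.* There are tanks $g$ and $w$ of widths $3$ and $2$, a pipe $gR_1$ of capacity $1$, a pipe $gw$ of capacity $1$ and lag $1$, and a valve $gw$.

All pipes and valves respect the order $g$, $w$, echo tanks, clocks, stages $0,\dots,b$ (with the $A$-tanks first in each stage), registers. By (2), we have $\nu_{R_j}^-\le33$ and $\nu_{U_j}^+\le85$. Condition (C) is immediate for the other tanks. So $\mathcal C_b$ is a circuit with $O(b)$ tanks, pipes and valves, and $\nu_w^-=\sigma_w-1$.

Call a function *half-affine* if it is continuous and affine between consecutive multiples of $\frac12$.

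**Theorem 4.2.** *In every run of $\mathcal C_b$, the valve leaving $A_i^\pm$ has slack $\zeta_i^\pm/\sigma_i^\pm$. Moreover, $h_w$ is non-decreasing, and there is a half-affine function $L$ such that for all $n\in\mathbb N_0$ and $\varphi\in[n,n+1]$*
$$h_w(\varphi)=L(\varphi)+\frac{5^n}{250}\sum_{k\ge0,\ 2k+2\ge n}\frac{\|b^k\varphi\|}{(5000\,b)^k}.$$

We prove this in Appendix C. By Lemma 4.1, the stages turn the zigzag of one round into the zigzag of the next, and the echo tanks deliver it to the registers two time units later. Lemma 3.3 excludes any other behaviour. Up to a constant, the pre-echo then produces $\sum_{l\ge0}5^{-l-1}X_1(\varphi+l)$.

## 5 Equilibria without Phases

**Theorem 5.1.** *For every even $b\ge2$ there is an acyclic instance with $O(b)$ arcs, rational data, tolls in $\mathbb N_0$ and $u_0<\nu_C$ that has an equilibrium. There are arcs $\hat e=wt$ and $e^*$ and a constant $\hat\varepsilon>0$ such that every equilibrium satisfies the following.*

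*(a) There are a time $T$ and a half-affine function $L$ such that for all $n\in\mathbb N_0$ and $\varphi\in[n,n+1]$*
$$0<q_{\hat e}(T+\varphi)=L(\varphi)+\hat\varepsilon\,5^n\sum_{k\ge0,\ 2k+2\ge n}\frac{\|b^k\varphi\|}{(5000\,b)^k}.\tag{3}$$

*(b) The function $x_{e^*}$ is affine on no interval in $[\varphi_0,\infty)$. In particular, the equilibrium has no phase. Moreover, for some $\xi_1>0$, the function $\tilde c_s$ is affine on no interval in $[0,\xi_1]$.*

*(c) Some arc switches between active and inactive $\Omega(b^{\varphi/2})$ times up to sink time $\varphi$.*

*There is also such an instance with tolls in $\{0,1,2\}$ in which every equilibrium satisfies (a) and (c).*

We first measure how far (3) is from being affine. Let $\operatorname{dev}(q,J)$ be the distance of $q$ from the affine functions in the maximum norm on $J$. Let $\alpha:=\log5000/\log b$.

**Lemma 5.2.** *Let $q$ be a function of the form on the right of (3). For every integer $M\ge1$ there is $c>0$ such that $\operatorname{dev}(q,J)\ge c|J|^{1+\alpha}$ for all intervals $J\subseteq[0,M]$.*

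*Proof.* Let $k\ge M$ be the smallest integer with $2b^{-k}\le|J|$. Then $J$ contains an interval $J'=[lb^{-k},(l+1)b^{-k}]$ with $l\in\mathbb N_0$. It lies in some $[n,n+1]$ with $n<k$, so the term with index $k$ occurs in (3).

Since $b$ is even, $L$ and all terms of smaller index are affine on $J'$. All terms of larger index vanish at the endpoints and at the midpoint of $J'$. The function $\|b^k\varphi\|$ is $0$ at the endpoints and $\frac12$ at the midpoint. Hence
$$\operatorname{dev}(q,J)\ge\tfrac{\hat\varepsilon}{4}(5000\,b)^{-k}=\tfrac{\hat\varepsilon}{4}(b^{-k})^{1+\alpha}.$$
If $k=M$, then $b^{-k}\ge b^{-M}|J|/M$. Otherwise, minimality of $k$ gives $b^{-k}>|J|/(2b)$. $\square$

*Proof of Theorem 5.1.* Apply Theorem 3.4 to $\mathcal C_b$ and $w$. An equilibrium exists by Lemma 2.2. Part (a) follows from Theorem 3.4(a) and Theorem 4.2, with $\hat\varepsilon=\varepsilon/250$.

By Lemma 5.2, $h_w$ is affine on no interval in $[0,\infty)$. Theorem 3.4(c) transfers this to $x_{e^*}$ on $[\varphi_0,\infty)$, and to $r_s$ on an interval starting at $\varphi_0$. Since $\tilde c_s$ is the inverse of $r_s$, this proves (b).

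For (c), consider the valve leaving $A_0^+$. We have $\kappa_0^+=0$ and $\kappa_0^-=\frac12$. By Lemma 4.1(a) and Theorems 4.2 and 3.4(b), it is active at the start and inactive at the end of each of the $b^k$ rising strokes in $I_k$.

Making the tolls non-negative as in Section 2 only translates these functions in time. For the last statement, use the variant of Theorem 3.4 without (c). All pipes and valves with positive lag leave $g$ or some $U_j$, and these nodes are entered only from $s$. Setting $\pi=2$ on $s,g,U_1,\dots,U_5$ and $\pi=0$ elsewhere gives tolls in $\{0,1,2\}$. $\square$

By Lemma 2.1, interpolation with $N$ pieces approximates any equilibrium label or waiting time on a bounded interval within $O(1/N)$. Since $\alpha\to0$ as $b\to\infty$, the next result shows that this exponent cannot be improved.

**Corollary 5.3.** *Consider any equilibrium of either instance in Theorem 5.1.*

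*(a) For every bounded interval $J\subset[T,\infty)$ there is $c>0$ such that every function with $N$ affine pieces differs from $q_{\hat e}$ by at least $cN^{-1-\alpha}$ somewhere on $J$. The same holds for the label $r_w$.*

*(b) If $b>5000$, there is no interval after time $r_w(T)$ on which $f_{\hat e}^+$ agrees almost everywhere with a function of bounded variation.*

*Proof.* (a) Apply Lemma 5.2 to a piece of length at least $|J|/N$. By Lemma 2.1(2), $r_w+q_{\hat e}$ is affine with slope $1$ on $[T,\infty)$, which gives the claim for $r_w$.

(b) After $T$, the arc $\hat e$ has a queue. So $\nu_{\hat e}=x_{\hat e}'=(f_{\hat e}^+\circ r_w)\,r_w'$ and $r_w'=1-q_{\hat e}'$ almost everywhere. Recall that $r_w'$ is bounded and bounded away from $0$. If the claim failed, $q_{\hat e}'$ would therefore agree almost everywhere on some interval $J$ with a function of finite variation $V_J$.

Cut $J$ into $N$ equal parts. The deviations of $q_{\hat e}$ on these parts sum to at most $V_J|J|/N$. By Lemma 5.2, they sum to at least $c|J|^{1+\alpha}N^{-\alpha}$. As $\alpha<1$, this is a contradiction for large $N$. $\square$

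## 6 Conclusion

With constant integer tolls, a single-commodity Nash flow over time need not have any phase, even in an acyclic network with spare capacity. Hence no method that concatenates constant thin flows can construct exact tolled equilibria in general. The convergence of queues proved in [GRV26] does not extend to the set of active arcs, and their Lipschitz bound already gives the optimal worst-case exponent for piecewise affine approximation.

Two questions remain. Our instances use exactly tuned capacities and transit times, so do generic instances with integer tolls have phases? Also, our exponent $1+\alpha$ tends to $1$ only as the network grows. Does every fixed instance have an equilibrium that can be approximated with some exponent larger than $1$?

## A Existence of Equilibria

*Proof of Lemma 2.2.* We use two facts from [CCL15, Section 5]. Neither involves tolls.

- On a finite horizon, non-negative $L^2$ path inflows summing to the network inflow induce a unique feasible flow, their network loading. Weak $L^2$ convergence of the path inflows implies norm convergence of the functions $T_P$.
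- If $\mathcal A$ is a weak-to-norm continuous map from a non-empty closed bounded convex subset $\mathcal K$ of a Hilbert space into that space, then some $g\in\mathcal K$ satisfies $\langle\mathcal A(g),g'-g\rangle\ge0$ for all $g'\in\mathcal K$.

Let $\mathcal P$ be the set of $s$-$t$-paths. Let $\mathcal K\subset L^2([0,\infty),e^{-\xi}d\xi)^{\mathcal P}$ consist of all $g\ge0$ with $\sum_Pg_P=u_0$. The loading up to any time depends only on the inflows up to that time, so it is defined for all $g\in\mathcal K$. Put $\mathcal A(g)_P:=T_P+\sum_{e\in P}p_e$.

All arc inflow rates are at most $u_0+\sum_e\nu_e$. Hence $0\le T_P(\xi)\le M(1+\xi)$ for a constant $M$ independent of $g$. On a bounded interval, $T_P$ therefore depends only on the inflows on a fixed bounded interval. The weighted tails of $T_P$ are also uniformly small. So the first fact shows that $\mathcal A$ is weak-to-norm continuous.

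The second fact gives $g$ such that, for almost all $\xi$, every path with $g_P(\xi)>0$ attains $\tilde c_s(\xi)$. Every suffix of such a path is optimal at the time it is entered. Hence each arc of the path is active when it is entered. Finally, the measure $f_e^+d\xi$ is the sum over $P\ni e$ of the images of $g_Pd\xi$ under the entrance time maps. It is therefore concentrated on times at which $e$ is active. $\square$

## B Proof of Theorem 3.4

### B.1 The Instance

Multiplying all drifts, gaps and heights by $\varepsilon$ multiplies all runs by $\varepsilon$. We may thus assume that $H_v\le1$ and $\beta_v+\nu_v^+<\sigma_v$ for all tanks, and prove the theorem with $\varepsilon=1$.

Add a tank $o$ with width $2$, height $1$ and drift $0$, and a pipe $ow$ with capacity $1$ and lag $0$. Condition (C) still holds. The tank $o$ is needed only for (c). If it is omitted, together with its arcs, Sections B.2 and B.3 remain valid, which gives the last sentence of the theorem.

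Number the $n$ tanks in topological order. Let $\theta_v$ be five times the number of $v$, and let $\theta_s:=0$. The nodes of the instance are $s$, $t$ and the tanks. Its arcs are listed below, where $v$ ranges over all tanks and the integer $D$ is defined after the table.

| arc | ends | capacity | $c_e=\tau_e+p_e$ | $p_e$ |
|---|---|---|---|---|
| pipe | $uv$ | $\nu_e$ | $1$ | $-\ell_e$ |
| supply ($v\ne o$) | $sv$ | $\sigma_v-\nu_v^-$ | $1$ | $0$ |
| leak | $vt$ | $\sigma_v-\beta_v-\nu_v^+$ | $1$ | $0$ |
| $e^*$ | $so$ | $2$ | $5n+1-2D$ | $-2D$ |
| valve | $uv$ | wide | $\theta_v-\theta_u+\gamma_e$ | $-\ell_e$ |
| floor | $sv$ | wide | $\theta_v$ | $0$ |
| ceiling | $vt$ | wide | $D-\theta_v+H_v$ | $0$ |
| bypass | $st$ | wide | $D$ | $0$ |

Supply arcs of capacity $0$ are omitted, and $\hat e$ is the leak of $w$. Arcs of the first four kinds are called *narrow*. Let $\underline\nu$ and $\overline\nu$ be their smallest and largest capacity, and set
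$$K:=|E|^{|V|},\qquad\rho:=\frac{\underline\nu}{2K\overline\nu},\qquad D:=\lceil20n/\rho\rceil,\qquad u_0:=4DK\overline\nu .$$
Proceeding in topological order, give each wide arc a rational capacity larger than $u_0$ plus the total capacity entering its tail. All transit times are positive, and the bypass ensures $u_0<\nu_C$.

Fix an equilibrium and put $\eta_v:=d_v-D+\theta_v$ for $v\ne t$. Wide arcs never have a queue. By Lemma 2.1(2), for all tanks $v$ and valves $e=uv$,
$$\eta_s\le0,\qquad\eta_s\le\eta_v\le H_v,\qquad\eta_u(\varphi)\le\eta_v(\varphi+\ell_e)+\gamma_e.\tag{4}$$
The bypass, a floor, a ceiling or a valve is active exactly when its inequality is tight.

### B.2 Loading

**Lemma B.1.** *There is a time $T$ with $0\le r_s(T)\le1$ such that $\eta_s$ is strictly increasing on $[\varphi_0,T]$ and zero on $[T,\infty)$. Moreover, $T-2\ge\varphi_0$, we have $\eta_v=\eta_s$ on $[T-2,T]$ for every tank $v$, and all leaks have a queue from $T-2$ on.*

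*Proof.* **Heavy paths.** A Lipschitz function has derivative zero almost everywhere on its zero set. So for almost all $\psi$, a wide arc $e=uv$ with $x_e'(\psi)>0$ is active and satisfies $r_u'(\psi)=r_v'(\psi-p_e)$. Call $\varphi$ *regular* if this property, Lemma 2.1(4) and the derivative of Lemma 2.1(3) hold at all $\psi\in\varphi+\mathbb Z$. Almost all $\varphi$ are regular.

For regular $\varphi$, consider the acyclic graph with nodes $(v,\psi)$, where $\psi\in\varphi+\mathbb Z$. For each $e=uv$ it has an arc from $(u,\psi)$ to $(v,\psi-p_e)$ carrying the flow $x_e'(\psi)$. This flow is conserved at all copies of tanks.

Suppose that an amount $X>0$ leaves $(v,\varphi)$. Repeatedly following an outgoing arc of largest flow leads to a copy of $t$, along a path whose arcs all carry at least $X/K$. If $v$ is a tank, going backwards gives such a path from a copy of $s$ to $(v,\varphi)$. We call these paths *heavy*.

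If a heavy path ends at $(v',\psi)$ and contains a narrow arc, then
$$X\le K\overline\nu\,r_{v'}'(\psi).\tag{5}$$
To see this, apply Lemma 2.1(4) to its last narrow arc, and note that the label derivative does not change along the remaining wide arcs.

**The starting time.** Only $e^*$ has $c_e<0$, so $\varphi_0\ge-2D$. All tolls are non-positive. By Lemma 2.1(3) and induction in topological order, $x_e$ therefore vanishes on $(-\infty,\varphi_0]$ for every arc $e$. In particular, $q_e(\varphi_0)=0$. Lemma 2.1(2) for the floor and the leak of the first tank gives $\varphi_0=d_s(\varphi_0)\le6$.

**The source.** Let $\varphi>\varphi_0$ be regular with $\eta_s(\varphi)<0$. Every $s$-$t$-path of wide arcs has $\sum c_e\ge D>d_s(\varphi)$, so its arcs cannot all be active. A heavy path from $(s,\varphi)$ thus contains a narrow arc. Applying (5) with $X=u_0r_s'(\varphi)$ and $r_t'=1$ gives
$$r_s'(\varphi)\le\frac1{4D}\le\rho .$$
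Since $\eta_s'=1-r_s'$, the function $\eta_s$ increases strictly until it reaches $0$ at some time $T$, and then stays at $0$. We have $T=D+r_s(T)$ and $0\le r_s(T)\le(T+2D)/(4D)$. It follows that $r_s(T)\le1$ and $T\ge D$.

**The tanks.** Let $\varphi_1:=5n+3>\varphi_0$. For $\varphi\ge\varphi_1$, (4) gives
$$d_v(\varphi)\ge d_s(\varphi_1)-5n\ge\varphi_1-1-5n=2.$$
So from $\varphi_1$ on, every leak has a queue and carries at least $\underline\nu$.

Let $\varphi\in[\varphi_1,T)$ be regular with $\eta_v(\varphi)>\eta_s(\varphi)$. Take a heavy path from some $(s,\psi)$ to $(v,\varphi)$. It carries flow and all tolls are non-positive, so $\varphi_0\le\psi\le\varphi$. If all its arcs were wide, tightness in (4) would give $\eta_v(\varphi)\le\eta_s(\psi)\le\eta_s(\varphi)$. Hence (5) applies and yields $r_v'(\varphi)\ge2\rho$.

Thus, on $[\varphi_1,T]$, the non-negative function $\eta_v-\eta_s=r_s-r_v+\theta_v$ has slope at most $-\rho$ almost everywhere where it is positive. The leak of $v$ is empty at time $0$, so $\tilde c_v(0)\le1$ and $r_v(\varphi_1)\ge0$. The function is therefore at most $5n+1$ at $\varphi_1$. It vanishes from $\varphi_1+(5n+1)/\rho\le D-2\le T-2$ until $T$. $\square$

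### B.3 The Run

Let $e=uv$ be a pipe or a supply arc, and let $\psi\ge T-2$. Since $\eta_s'\le1$ and $\eta_s(T)=0$, we have $\eta_u(\psi)\ge\eta_s(\psi)\ge-2$. Hence
$$d_u(\psi)-d_v(\psi-p_e)=\eta_u(\psi)-\eta_v(\psi-p_e)+\theta_v-\theta_u\ge-2-1+5>c_e,$$
and $e$ has a queue at $\psi$.

Now let $v\ne o$ be a tank. For almost all $\varphi\ge T$, Lemma 2.1(4) determines the narrow terms in the derivative of Lemma 2.1(3). The entering narrow arcs contribute $\sigma_v(1-\eta_v'(\varphi))$. The leaving narrow arcs contribute
$$\sigma_v-\beta_v-\sum_{\text{pipes }e=vu}\nu_e\eta_u'(\varphi+\ell_e).$$

For $\varphi\ge0$ put $h_v(\varphi):=\eta_v(T+\varphi)$, and let the valve, floor and ceiling flows be $x_e(T+\varphi)-x_e(T)$. By Lemma B.1, $h_v(0)=0$. A valve $e=uv$ is inactive at every $\psi\in[T-\ell_e,T)$, because
$$\eta_u(\psi)=\eta_s(\psi)<0\le\eta_v(\psi+\ell_e).$$
So no valve flow from before $T$ enters the balance after $T$, and flow conservation at $v$ is exactly (R1). Condition (R2) and part (b) follow from (4) and Lemma 2.1(4). Part (a) holds because $q_{\hat e}=d_w-1>0$ from $T$ on.

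### B.4 The Arc $e^*$

Suppose that $q_{e^*}(\varphi)=0$ for some $\varphi\ge\varphi_0$. Since $d_o\le D$, Lemma 2.1(2) gives $d_s(\varphi)\le5n+1-D<0$. Every other arc $e=sv$ has $c_e>0$ and $d_v\ge0$, so it is inactive near $\varphi$. All network inflow near time $r_s(\varphi)$ therefore enters $e^*$. As $u_0>2$, the queue of $e^*$ can be empty at that time only if $\varphi=\varphi_0$.

Applied at $\varphi_0$, this argument shows that $u_0r_s=x_{e^*}$ on an interval starting at $\varphi_0$. It also shows that $e^*$ has a queue at all $\varphi>\varphi_0$. For these $\varphi$ we get
$$q_{e^*}(\varphi)=r_o(\varphi+2D)-r_s(\varphi)-(5n+1),\qquad x_{e^*}'(\varphi)=2r_o'(\varphi+2D)\ \text{ almost everywhere}.\tag{6}$$

Put $T':=\varphi_0+2D$. Letting $\varphi\downarrow\varphi_0$ in (6) gives
$$r_o(T')=5n+1\ge r_s(T)+\theta_o=r_o(T),$$
so $T'\ge T$. Between $T$ and $T'$, the leak of $o$ carries flow while $e^*$ delivers none. The floor of $o$ is therefore active, and $\eta_o(T')=0$.

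From $T'$ on, $e^*$ acts as a queued supply arc of capacity $\sigma_o$ by (6). As in Section B.3, $\eta_o$ then satisfies (R1) and (R2) with input $\eta_w'$. If $\eta_w$ is non-decreasing on $[T,\infty)$, then $(\eta_w-\eta_w(T'))/2$ takes values in $[0,\frac12]$ and solves the same conditions. By Lemma 3.3, it equals $\eta_o$ on $[T',\infty)$. Now (6) yields $x_{e^*}'(\varphi)=2-\eta_w'(\varphi+2D)$ for almost all $\varphi\ge\varphi_0$. This is (c) with $\psi=T'-T$. $\square$

## C Proof of Theorem 4.2

No pipe or valve leads from the rest of the circuit to $g$ or $w$, and no valve leads back. We can therefore treat the other tanks first.

### C.1 A Solution

Define $X_1,\dots,X_5$ to be zero on $[0,2]$, and for $\varphi\ge0$ let
$$\begin{aligned}X_j(\varphi+2)&=\chi_j(\varphi)+\lambda\,(P_0^++P_0^-+Y_j)(\varphi)&&(j=1,2),\\ X_3(\varphi+2)&=\chi_3(\varphi)+\lambda X_3(\varphi),\\ X_j(\varphi+2)&=\chi_j(\varphi)+(\lambda/b)X_j(\varphi)&&(j=4,5),\end{aligned}\tag{7}$$
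where
$$P_i^\pm:=\sum_{l\ge i}\sum_j[\Delta_{lj}^\pm]^+X_j,\qquad N_i^\pm:=\sum_{l\ge i}\sum_j[-\Delta_{lj}^\pm]^+X_j .$$
By induction over intervals of length $2$, the $X_j$ are well defined, locally Lipschitz and non-decreasing. They are also bounded. Indeed, $\chi_j$ and $Y_j\le3S$ are bounded, $P_0^++P_0^-\le80\max_jX_j$ by (2), and $80\lambda<1$.

We next check (1).

- The function $\chi_1-\chi_2$ equals $\|\varphi\|$ on $[0,1]$ and is zero afterwards. Together with Lemma 4.1(b), this gives $X_1-X_2=\Lambda$.
- By (7), $X_3$ has slope $\lambda^k$ on $I_k$ and slope $0$ elsewhere. So $X_3=S$.
- On $[0,4]$, the identity $X_4-X_5=\frac12-a$ follows from the definitions of $\chi_4$ and $\chi_5$. It extends to all times because $\chi_4-\chi_5=a_0-a_1$ and $a(\varphi+2)=(\lambda/b)a(\varphi)$ for $\varphi\ge2$.

Consequently, $P_i^\pm-N_i^\pm=G_i^\pm-\kappa_i^\pm/2$.

Now define the levels by
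$$h_{Z_j}=200\chi_j,\qquad h_{R_j}=X_j,\qquad h_{U_j}=X_j(\cdot+2),$$
and, omitting the sign,
$$\sigma_ih_{A_i}=N_i-\sum_{l\ge i}y_l,\qquad\sigma_ih_{B_i}=P_i+\sum_{l\ge i,\ l\text{ odd}}y_l,\qquad\sigma_ih_{C_i}=P_i+\sum_{l\ge i,\ l\text{ even}}y_l .$$
The valve at stage $i$ has flow $y_i$, and the valve $U_jR_j$ has flow $100X_j(\cdot+2)$. The ceiling of a clock absorbs its drift once the clock is full. All other floor and ceiling flows are zero.

All these levels are non-decreasing. This needs an argument only for $A_i^\pm$ on the strokes of sign $\pm$. On such a stroke in $I_k$ we have $N_i'\ge-G_i'=4\lambda^k$, while $\sum_ly_l'=3\lambda^k$. So all levels are non-negative. They are also bounded and do not depend on $H$. We fix $H$ as an integer larger than all of them.

For a stage tank, (R1) follows by subtracting the formulas for $i$ and $i+1$. For $U_j$ it is the derivative of (7) multiplied by $200$. For $R_j$ and $Z_j$ it is immediate. The valve $U_jR_j$ has slack $0$, and the valve at stage $i$ has slack $\zeta_i/\sigma_i$. So (R2) follows from Lemma 4.1(a).

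### C.2 Uniqueness

Consider any run. By Lemma 3.3, its clocks have the levels above. Its registers vanish on $[0,2]$, because they have no input and receive no valve flow before time $2$.

Suppose that the register levels equal $X_j$ on $[0,2m]$. Apply Lemma 3.3 to $\{A_i^\pm,B_i^\pm,C_i^\pm\}$ for $i=b,b-1,\dots,0$ in turn. The inputs of each stage come from the registers and from stage $i+1$, so all stage levels agree with Section C.1 on $[0,2m]$.

The input of each $U_j$ is now known on $[0,2m]$. Lemma 3.3 for the pair $h_{U_j}$, $h_{R_j}(\cdot+2)$ gives $h_{R_j}=X_j$ on $[0,2m+2]$. By induction, all levels other than those of $g$ and $w$ are as in Section C.1. This proves the claim on the slacks.

### C.3 The Pre-Echo

The tank $w$ has no input and no leaving valve. So $h_w'\ge0$ almost everywhere on $\{h_w<H\}$, while $h_w'=0$ almost everywhere on $\{h_w=H\}$. Thus $h_w$ is non-decreasing.

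The input of $g$ is the derivative of
$$\Gamma(\varphi):=X_1(\varphi)+h_w(\varphi+1)-h_w(1).$$
This function is non-decreasing, starts at $0$ and is at most $2H$. Regard it as given. The levels $\Gamma/5$ in both tanks, together with the valve flow $2\Gamma/5$, satisfy (R1) and (R2) for $\{g,w\}$. By Lemma 3.3, $5h_w=\Gamma$. Iterating this identity and using that $h_w$ is bounded, we obtain
$$h_w(\varphi)=-\frac{h_w(1)}4+\sum_{l\ge0}5^{-l-1}X_1(\varphi+l).\tag{8}$$

Write $X_1=\frac12(X_1+X_2)+\frac12\Lambda$. We claim that $X_1+X_2$ is half-affine. By (7), the functions $X_3$, $X_4$ and $X_5$ are half-affine. Since $\mu_{i1}^\pm=\mu_{i2}^\mp$, the functions $X_1$ and $X_2$ have the same coefficient in $P_0^++P_0^-$. Also, $Y_1+Y_2=3S$ is half-affine. Adding the equations (7) for $j=1$ and $j=2$ proves the claim by induction.

In (8), the constant and the terms with $\frac12(X_1+X_2)$ therefore form a half-affine function $L$. For $\varphi\in[n,n+1]$, the value $\Lambda(\varphi+l)$ vanishes unless $n+l=2k+2$ for some $k\ge0$. In that case it contributes
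$$\frac12\,5^{\,n-2k-3}\Big(\frac\lambda b\Big)^k\|b^k\varphi\|=\frac{5^n}{250}\cdot\frac{\|b^k\varphi\|}{(5000\,b)^k}.$$
Summing over all $k\ge0$ with $2k+2\ge n$ completes the proof. $\square$
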